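\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,algorithmic,etoolbox}
\def\scrH{\mathscr{H}}
\def\GQR{$\mathrm{\Gamma}${\rm QR}}
\def\GLan{$\mathrm{\Gamma}$-Lanczos}
\def\cD{\mathcal{D}}
\def\cW{\mathcal{W}}
\def\cK{\mathcal{K}}
\def\sK{\mathsf{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\can}{can}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\AtEndEnvironment{proof}{\qed}

\begin{document}
\begin{frontmatter}
\title{Almost Sure Convergence and Complexity of a Shifted \GQR\ Algorithm
for Bethe-Salpeter Eigenvalue Problems with Simple Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

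\begin{abstract}
A step of the structure-preserving \GQR\ algorithm on a condensed $2n\times2n$
Bethe-Salpeter matrix costs $O(n)$ operations. We bound the number of steps, in
exact arithmetic, when Rayleigh and Francis shifts of the squared matrix are used
alternately. The matrix must have simple eigenvalues but may be indefinite. For
almost every starting vector there is no breakdown, and a subdiagonal entry tends
to zero doubly exponentially. For a Gaussian starting vector and a sufficiently
small deflation tolerance $\eps$, the complete algorithm stops after
$O(n\log(n\kappa)+n\log\log(1/\eps))$ steps with probability at least $1-e^{-n}$,
with a structured backward error at most $\sqrt\eps$. Here the matrix has norm at
most one and $\kappa$ bounds its eigenvalue condition numbers. The tolerance is small
enough once $\log(1/\eps)$ exceeds a fixed polynomial in $n$, $\log\kappa$ and the
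logarithm of the inverse eigenvalue gap. A lower bound of order
$n\log\log(1/\eps)$ holds under the same assumptions.
\end{abstract}

\begin{keyword}
Bethe-Salpeter eigenvalue problem \sep \GQR\ algorithm \sep shift strategy \sep
global convergence \sep Euler-Jacobi formula
\end{keyword}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the {\em Bethe-Salpeter eigenvalue problem}
\begin{equation}\label{bsep}
\scrH x\equiv\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix}x=\lambda x,
\qquad A^H=A,\quad B^T=B,\quad A,B\in\mathbb C^{n\times n}.
\end{equation}
Its spectrum is symmetric about both coordinate axes. Let
$\Gamma_0=\diag(I_n,-I_n)$. When $\Gamma_0\scrH$ is positive definite,
\eqref{bsep} reduces to a real skew-symmetric problem. Without that assumption it
is equivalent to the general real Hamiltonian eigenvalue problem \cite{shao}.

Guo, Li and Zhou \cite{glz}, building on \cite{lll}, proposed the \GQR\ algorithm
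for the indefinite case. It condenses $\scrH$ to $O(n)$ parameters, after which a
shifted step costs $O(n)$ operations, against $O(n^2)$ for the Hessenberg QR
algorithm. This gain matters only if few steps are needed. The convergence theorem
of \cite{glz}, however, concerns the unshifted iteration, and it assumes that
breakdown never occurs. The situation is similar for the older HR and SR algorithms
\cite{hr,sr}. The general theory of Watkins and Elsner \cite{we} gives fast local
rates, assuming that the iteration converges and that the accumulated
transformations stay well conditioned.

More is known for unitary transformations. Shifted QR converges on all symmetric
tridiagonal matrices \cite{wilk} and on almost all real normal matrices \cite{batt}.
On the other hand, Rayleigh quotient iteration can fail on open sets of
nonsymmetric inputs \cite{bs}. Banks, Garza-Vargas and Srivastava \cite{bgs} obtain
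a deflation of size $\eps$ in $O(\log(1/\eps))$ steps for diagonalizable Hessenberg
matrices, using a strategy tuned to a bound on the eigenvector condition number.
Their iteration preserves neither the structure nor the sparsity considered here.
These positive results rest on monotone or nearly monotone residual norms, which an
indefinite inner product does not supply. We know of no published bound on the
number of shifted \GQR, HR or SR steps for general indefinite problems.

We analyze a deterministic strategy with no parameters. A {\em cycle} is a \GQR\ step
with the Rayleigh shift of the squared matrix, followed by one with its Francis
double shift. For $n\ge3$ and in exact arithmetic we prove the following.
\begin{enumerate}
\item Let $\scrH$ have simple eigenvalues. For almost every starting vector of the
initial reduction, there is no breakdown and a subdiagonal entry decays doubly
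exponentially, while the transformations grow at most exponentially
(Theorem~\ref{thm:conv}). With the fixed starting vector $e_n$, the complete
algorithm stops for almost every $\scrH$ and every tolerance
(Corollary~\ref{cor:stop}).
\item Let $\|\scrH\|\le1$, with eigenvalue gap at least $\gamma$ and eigenvalue
condition numbers at most $\kappa$. Let the tolerance satisfy
$\log(1/\eps)\ge(n\log(e\kappa/\gamma))^{C_0}$, where $C_0$ is an absolute constant.
For a Gaussian starting vector, with probability at least $1-e^{-n}$, {\em all}
eigenvalues are found in
\[
O\bigl(n\log(n\kappa)+n\log\log(1/\eps)\bigr)
\]
cycles, with structured backward error at most $\sqrt\eps$. The second term is
sharp for this algorithm (Theorem~\ref{thm:main}).
\end{enumerate}
The second statement is our main result. It bounds the cost of the whole iterative
phase by $n^2$ times logarithmic factors.

The proof uses volume in place of a residual norm. As in the symmetric theory
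\cite{dnt}, we describe the iteration by spectral weights. A cycle expands their
Haar measure by exactly $27$. B\'ezout's theorem allows $27$ preimages, which would
cancel the expansion. We show that at most $21$ are real, by using the Euler-Jacobi
formula in the way it is used to bound indices of polynomial vector fields
\cite{khov}. Thus each cycle contracts preimages by $7/9$. The weights of an
unfinished run stay in a region whose volume has a logarithm nearly linear in $n$,
and one such region serves for all deflations together.

Section~\ref{sec:pre} defines the algorithm and its spectral data.
Section~\ref{sec:vol} contains the volume estimates. Convergence is proved in
Section~\ref{sec:conv} and the steps are counted in Section~\ref{sec:count}.
Section~\ref{sec:end} lists what remains open.

\paragraph{\bf Notations}
Norms are $2$-norms unless marked otherwise, and $e_j$ is the $j$-th coordinate
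vector. We write
\[
\Pi=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad \tilde x=\Pi\overline x,\qquad
\Sigma=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
For a vector $a$, let $a_S=\prod_{i\in S}a_i$ and $\Omega_a=\diag(a_iJ)$. The letter
$C$ denotes absolute constants, and $n\ge3$ throughout.

\section{Definitions and Preliminaries}\label{sec:pre}

\subsection{The shifted \GQR\ algorithm}

The following notions are those of \cite{glz}, under shorter names.

\begin{definition}
A {\em signature} is a matrix $\Gamma=\diag(\Delta,-\Delta)$, where $\Delta$ is
$r\times r$ and diagonal with entries $\pm1$. A {\em BS matrix of order $r$} with
respect to $\Gamma$ is a $2r\times2r$ matrix $\scrH$ such that
$\scrH\Pi=-\Pi\overline{\scrH}$ and $\Gamma\scrH$ is Hermitian. A matrix
$Q=[q_1,\dots,q_r,\tilde q_1,\dots,\tilde q_r]$ is {\em $\Gamma$-unitary} if
$\Gamma'=Q^H\Gamma Q$ is a signature. A BS matrix $T$ is {\em tridiagonal} if its
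$(1,1)$ block is real tridiagonal and its $(2,1)$ block is diagonal. It is
{\em unreduced} if $\beta_j:=|T(j+1,j)|>0$ for $1\le j<r$.
\end{definition}

If $Q$ is $\Gamma$-unitary, then $\|Q^{-1}\|=\|Q\|$ and $Q^{-1}\scrH Q$ is a BS
matrix with respect to $\Gamma'$. We identify tridiagonal matrices that differ by
sign changes $q_j\to\pm q_j$. The skew form $\omega(x,y)=x^T\Gamma\Pi y$ satisfies
\begin{equation}\label{omega}
\omega(y,\tilde x)=x^H\Gamma y,\qquad \omega(\scrH x,y)=-\omega(x,\scrH y).
\end{equation}

Given $q$, let $\cK_j(\scrH,q)$ be spanned by the vectors $\scrH^kq$ and
$\scrH^k\tilde q$ with $0\le k<j$. Suppose that, for each $j\le r$, this space has
dimension $2j$ and $\Gamma$ is nondegenerate on it. Let $v_k$ be the vector of
$\scrH^kq+\cK_k$ that is $\Gamma$-orthogonal to $\cK_k$. The vectors
$q_{r-k}=v_k/|v_k^H\Gamma v_k|^{1/2}$ form a $\Gamma$-unitary $Q$, and
$T=Q^{-1}\scrH Q$ is unreduced tridiagonal. This is the \GLan\ process of
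\cite[Section~4]{glz}, with its vectors numbered backwards. We call $T$ the
{\em reduction} of $(\scrH,q)$. An unreduced $T$ is the reduction of $(T,e_r)$.

Put $V=[v_0,\tilde v_0,\dots,v_{r-1},\tilde v_{r-1}]$. The {\em monic form}
$\widehat T=V^{-1}\scrH V$ depends only on $T$. It is block tridiagonal, with
$2\times2$ blocks indexed by $0,\dots,r-1$. Its diagonal blocks have trace zero, and
\begin{equation}\label{monic}
\widehat T_{k,k-1}=\Sigma,\qquad \widehat T_{k-1,k}=c_k\Sigma,\qquad
c_k=\frac{v_k^H\Gamma v_k}{v_{k-1}^H\Gamma v_{k-1}}=\pm\beta_{r-k}^2 .
\end{equation}

Let $p$ be a real polynomial with $p(T^2)$ nonsingular. A {\em \GQR\ step} factors
$p(T^2)=QR$ and returns $T'=Q^{-1}TQ=RTR^{-1}$. Here $Q$ is $\Gamma$-unitary, and in
the ordering $1,r+1,2,r+2,\dots$ the matrix $R$ is block upper triangular with
diagonal blocks $\rho_jI_2$, $\rho_j>0$. The matrix $T'$ is again unreduced
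tridiagonal. It can be found in $O(r)$ operations from the banded equations
$\Gamma p(T^2)^2=R^H\Gamma'R$ and $T'R=RT$.

\begin{lemma}\label{lem:step}
The step exists if and only if the reduction of $(T,p(T^2)^{-1}e_r)$ exists, and
then $T'$ is that reduction.
\end{lemma}
\begin{proof}
Put $W=p(T^2)$, so that $W^H\Gamma=\Gamma W$. By Gram-Schmidt, the factorization
exists if and only if $\Gamma$ is nondegenerate on each space
$W\operatorname{span}\{e_i,e_{r+i}:i\le j\}$. The $\Gamma$-orthogonal complement of
this space is $W^{-1}\cK_{r-j}(T,e_r)=\cK_{r-j}(T,W^{-1}e_r)$, which gives the
equivalence. Moreover $\Gamma WQ=W^H\Gamma Q=R^H\Gamma'$, so
$Qe_r=\pm\rho_rW^{-1}e_r$. As $T'$ is the reduction of $(T',e_r)$, the last claim
follows.
\end{proof}

The numbers $\sigma_k=e_r^TT^{2k}e_r$, $k=1,2,3$, are real and cost $O(1)$
operations. The {\em Rayleigh} and {\em Francis shifts} are
\[
p_1(z)=z-\sigma_1,\qquad
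p_2(z)=\frac1{\sigma_2-\sigma_1^2}
\det\begin{bmatrix}1&\sigma_1&\sigma_2\\ \sigma_1&\sigma_2&\sigma_3\\1&z&z^2\end{bmatrix}.
\]
Their roots are the Ritz values of $T^2$, in the inner product $\Gamma$, on
$\operatorname{span}\{e_r\}$ and $\operatorname{span}\{e_r,T^2e_r\}$. The polynomials
$p_m(x^2)$ are products of the filters used in \cite{glz}. A {\em cycle} is a step
with $p_1$, followed by a step with the polynomial $p_2$ of the new matrix. By
{\em breakdown} we mean that a required reduction, shift or factorization does not
exist, or that $p_m(T^2)$ is singular.

\begin{algorithm}[ht]
\caption{\GQR\ algorithm with alternating shifts}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A BS matrix $\scrH$ of order $n$, a vector $q$, a tolerance $\eps>0$.
\ENSURE A direct sum $T$ of BS matrices of order one or two.
\STATE Compute the reduction $T$ of $(\scrH,q)$.
\LOOP
\STATE For each $j$ with $0<\beta_j\le\eps$, set the four corresponding entries of
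$T$ to zero.
\STATE Stop if all unreduced blocks have order at most two.
\STATE Apply one cycle to the lowest unreduced block of order at least three.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Spectral data}

\begin{definition}
{\em Spectral data} on an index set $\mathcal I$ of size $r$ are a family
$\cD=(\lambda_i,U_i,\phi_i)_{i\in\mathcal I}$ with $U_i\in\mathbb C^{2\times2}$,
$\phi_i\in\mathbb C\setminus\{0\}$, and the $2r$ numbers $\pm\lambda_i$ distinct. Let
$\Lambda=\diag(\lambda_i\Sigma)$, and stack the $U_i$ into
$U\in\mathbb C^{2r\times2}$. The data {\em represent} $(\scrH,q)$ if
\[
\scrH X=X\Lambda,\qquad XU=[q,\tilde q],\qquad X^T\Gamma\Pi X=s\,\Omega_\phi
\]
for some matrix $X$ and scalar $s\ne0$. They represent an unreduced $T$ if they
represent $(T,e_r)$. Their {\em nodes} are $z_i=\lambda_i^2$ and their {\em weights}
are $w_i=\phi_i\det U_i$.
\end{definition}

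Let $\sK_j=[U,\Lambda U\Sigma,\dots,\Lambda^{j-1}U\Sigma^{j-1}]$. For $|S|=j$, let
$d_S$ be the determinant of the block rows $S$ of $\sK_j$, and let
$\delta_S=\prod_{i<l,\ i,l\in S}(z_i-z_l)^2$. The {\em test polynomials} of $\cD$ are
\[
D_j=\sum_{|S|=j}d_S\phi_S,\qquad H_m=\sum_{|S|=m}\delta_Sw_S,\qquad
H_{m,i}=\sum_{|S|=m}\delta_Sw_S\prod_{l\in S}(z_i-z_l).
\]
Here $0\le j\le r$ and $D_0=1$. The polynomials $H_m$ and $H_{m,i}$, with $m=1,2$,
are included only when $r\ge3$. If all $\det U_i\ne0$, every test polynomial is
multi-affine in $w$.

For nodes closed under conjugation, let $\cW$ be the real $r$-dimensional algebra of
vectors $(u(z_i))_i$, where $u$ is a real polynomial. Let $\cW^\times$ be the group
of those with no zero entry. If $f=(u(z_i))_i$, we write $f\cdot q=u(\scrH^2)q$. This
action commutes with $q\mapsto\tilde q$.

\begin{lemma}\label{lem:data}
Let $\cD$ represent $(\scrH,q)$.
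\begin{enumerate}
\item[\rm(i)] For $f\in\cW^\times$, the data $(\lambda_i,U_i,f_i^2\phi_i)$ represent
$(\scrH,f\cdot q)$.
\item[\rm(ii)] The reduction $T$ exists if and only if all $D_j\ne0$, and then $\cD$
represents $T$. In that case $Z=X^{-1}V$ is $\sK_r$ times a unit block upper
triangular matrix, and
\begin{equation}\label{Z}
\Lambda Z=Z\widehat T,\qquad Z^T\Omega_\phi Z=\Omega_h,\qquad
h_k=\frac{D_{k+1}}{D_k},\qquad c_k=\frac{h_k}{h_{k-1}}.
\end{equation}
\item[\rm(iii)] Suppose $T$ exists and $r\ge3$. Its shift $p_m$ exists if and only if
$H_m\ne0$, and then $p_m(z_i)=H_{m,i}/H_m$. If these values are nonzero, the step
replaces $\phi_i$ by $\phi_i/p_m(z_i)^2$, and it exists if and only if the new $D_j$
are nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), replace $X$ by $X\diag(f_iI_2)$.

The columns of $X\sK_j$ are the vectors $\scrH^kq$, $k<j$, and their images under
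$x\mapsto\tilde x$. Their Gram matrix for $\omega$ is $s\sK_j^T\Omega_\phi\sK_j$.
The minor summation formula \cite{iw} states that
$\Pf(\sK^T\Omega\sK)=\sum_N\Pf\Omega(N,N)\det\sK(N,:)$, where $N$ runs over the row
sets of maximal square submatrices. It gives $\Pf(\sK_j^T\Omega_\phi\sK_j)=D_j$. By
\eqref{omega}, the existence criterion follows, and $V$ is obtained from $X\sK_r$ by
block Gram-Schmidt for $\omega$. Hence $h_0\cdots h_{j-1}=D_j$ and
$v_k^H\Gamma v_k=sh_k$, which proves \eqref{Z}. A real multiple of $Q^{-1}X$ shows
that $\cD$ represents $T$.

For a polynomial $u$, the leading block of
$Z^T\Omega_\phi u(\Lambda^2)Z=\Omega_hu(\widehat T^2)$ gives
$e_r^Tu(T^2)e_r=\sum_iw_iu(z_i)/\sum_iw_i$. Thus $p_m$ is the monic orthogonal
polynomial of degree $m$ for the weights $w$. Its values are given by Heine's formula
\cite[Section~2.2]{szego}, which is the stated quotient. The rest of (iii) follows
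from (i), (ii) and Lemma~\ref{lem:step}.
\end{proof}

The matrices $Z$ and
$Y=\diag(|\phi_i|^{1/2}I_2)\,Z\,\diag(|h_k|^{-1/2}I_2)$ depend only on $\cD$. Up to
the order and signs of its columns, the reducing matrix is
\begin{equation}\label{QY}
Q=|s|^{-1/2}X\diag(|\phi_i|^{-1/2}I_2)\,Y .
\end{equation}
Consequently a run of steps from $\cD$ to $\cD'$ accumulates the transformation
$Y^{-1}\Theta Y'$, up to signed permutations, where $\Theta$ is diagonal and unitary.

Finally, let $\scrH$ have order $n$ and simple eigenvalues. Let $\kappa\ge1$ bound
the norms of its spectral projectors, and let $\gamma\in(0,1]$ be a lower bound for
the distances between its eigenvalues. By \eqref{omega}, we can choose eigenvectors
$\xi_i^\pm$ for $\pm\lambda_i$ with $\omega(\xi_i^+,\xi_i^-)=1$ and
$\|\xi_i^+\|=\|\xi_i^-\|\le\sqrt\kappa$. Take
$X=[\xi_1^+,\xi_1^-,\dots,\xi_n^+,\xi_n^-]$, $U=X^{-1}[q,\tilde q]$ and $\phi_i=1$.
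These are the {\em initial data} of $(\scrH,q)$. Let $P_i$ be the spectral projector
of $\scrH^2$ at $z_i$. The initial weights are $w_i(q)=q^H\Gamma P_iq$, so
\begin{equation}\label{wq}
w(q)\in\cW,\qquad w(f\cdot q)=f^2w(q),\qquad d_S(f\cdot q)=f_S^2\,d_S(q).
\end{equation}
In particular the test polynomials, as functions of $w$, depend only on the orbit
$\cW^\times\cdot q$.

\section{The Shifted Iteration and Haar Measure}\label{sec:vol}

Fix $r\ge3$ distinct nodes, closed under conjugation. The Haar measure of
$\cW^\times$ is $d\mu=dw/\prod_i|w_i|$. Here $dw$ is the product of length for each
real node and area for each conjugate pair. Put $\langle u\rangle_w=\sum_iw_iu(z_i)$.
By Lemma~\ref{lem:data}, the two steps and the cycle act on weights as
\[
F_m(w)=\bigl(w_i/p_m(z_i)^2\bigr)_i\quad(m=1,2),\qquad G=F_2\circ F_1,
\]
where $p_m$ is monic of degree $m$ and $\langle z^kp_m\rangle_w=0$ for $k<m$. The map
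$F_m$ is defined where $H_m$ and all $H_{m,i}$ are nonzero. This is an open set of
full measure.

\subsection{Contraction of preimages}

\begin{lemma}\label{lem:jac}
The Jacobian of $F_m$ with respect to $\mu$ is the constant $3^m$.
\end{lemma}
\begin{proof}
Write a tangent vector as $\dot w=\zeta w$ with $\zeta\in\cW$, and let $p=p_m$. Since
$H_m$ is the determinant of $[\langle z^{k+l}\rangle_w]_{k,l<m}$, there is a unique
polynomial $u_\zeta$ of degree below $m$ with
$\langle z^ku_\zeta\rangle_w=\langle z^k\zeta p\rangle_w$ for $k<m$.
Differentiating the orthogonality relations gives $\dot p=-u_\zeta$. The logarithmic
differential of $F_m$ is therefore
\[
\zeta\longmapsto\zeta+2u_\zeta/p .
\]
If $\zeta=u/p$ with $\deg u<m$, then $u_\zeta=u$. So $\zeta\mapsto u_\zeta/p$ is a
projection of rank $m$, and the determinant is $3^m$.
\end{proof}

We use the Euler-Jacobi formula in the following form \cite[Section~5.2]{gh}. If two
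cubics have exactly nine common zeros in $\mathbb C^2$, with Jacobian determinants
$\jmath_1,\dots,\jmath_9$, and $l_1,\dots,l_9$ are the values at these zeros of a
polynomial of degree at most three, then $\sum_k l_k/\jmath_k=0$.

\begin{lemma}\label{lem:count}
A point of $\cW^\times$ has at most $3^m$ preimages under $F_m$, and at most $21$
under $G$.
\end{lemma}
\begin{proof}
An $F_1$-preimage of $w'$ has the form $w'(z-\rho)^2$, where $\rho$ is a real root of
$\langle(z-\rho)^3\rangle_{w'}$. The derivative $-3\langle(z-\rho)^2\rangle_{w'}$ is
nonzero at this root, because $H_1\neq0$ at the preimage. So there are at most three
preimages. If
$H_2(w')=\langle1\rangle_{w'}\langle z^2\rangle_{w'}-\langle z\rangle_{w'}^2>0$, the
derivative has no real zero, and there is at most one.

An $F_2$-preimage of $w''$ has the form $w'=w''p^2$, where $p=z^2+az+b$ and $(b,a)$
is a real solution of
\[
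\langle p^3\rangle_{w''}=\langle zp^3\rangle_{w''}=0 .
\]
These equations have degree at most three, and their Jacobian determinant at $(b,a)$
is $9H_2(w')\ne0$. Let $N_+$ and $N_-$ count the preimages with $H_2(w')>0$ and
$H_2(w')<0$. Then $N_++N_-\le9$ by B\'ezout's theorem, and $w''$ has at most
$N_++3N_-$ preimages under $G$. This number is at most $21$ if $N_++N_-\le7$.

Suppose $N_++N_-\ge8$. Perturb the two equations to real cubics with exactly nine
common zeros in $\mathbb C^2$. Our simple real zeros persist, with the same Jacobian
signs. All nine zeros are real, since nonreal ones come in pairs. If at most two had
a positive Jacobian, we could choose a nonzero real affine function $l$ vanishing at
them. The Euler-Jacobi formula for $l^2$ would then force $l$ to vanish at all nine.
But a line containing more than three common zeros lies in both cubics, which is
impossible. Hence $N_-\le6$ and $N_++3N_-\le9+12=21$.
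\end{proof}

\begin{theorem}\label{thm:vol}
All iterates of $G$ are defined almost everywhere, and every Borel set
$\mathcal A\subset\cW^\times$ satisfies
\[
\mu(F_m^{-1}\mathcal A)\le\mu(\mathcal A),\qquad
\mu(G^{-1}\mathcal A)\le\tfrac79\,\mu(\mathcal A).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:jac} and change of variables,
$3^m\mu(F_m^{-1}\mathcal A)=\int_{\mathcal A}\#F_m^{-1}(w)\,d\mu$. The same holds for
$G$ with the factor $27$. Now apply Lemma~\ref{lem:count}. In particular, preimages
of null sets are null, which gives the first claim.
\end{proof}

\subsection{Cancellation and random starting vectors}

The inequality of Brudnyi and Ganzburg \cite{bg} implies the following. If $\Psi\ne0$
is a polynomial of degree at most $d$ on a convex body
$\mathcal C\subset\mathbb R^N$, then
\begin{equation}\label{remez}
\vol\{y\in\mathcal C:|\Psi(y)|\le\eta\sup\nolimits_{\mathcal C}|\Psi|\}
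\le4N\eta^{1/d}\vol\mathcal C .
\end{equation}
Complex coefficients are allowed, as one sees by taking the real part of a suitable
unimodular multiple of $\Psi$.

The {\em cancellation} of a nonzero multi-affine polynomial $\Psi=\sum_Sb_Sw_S$, with
arbitrary complex coefficients $b_S$, is
\[
\can(\Psi,w)=\sum_S|b_Sw_S|\Big/|\Psi(w)|\in[1,\infty].
\]
A {\em cell} is a set $\{w\in\cW:e^{k_i-1}<|w_i|\le e^{k_i}\text{ for all }i\}$ with
$k\in\mathbb Z^r$. Its measure is at most $3^r$.

\begin{lemma}\label{lem:can}
In each cell, the set where $\can(\Psi,w)>\tau$ has measure at most $C^r\tau^{-1/r}$.
\end{lemma}
\begin{proof}
Rescale so that $k=0$, and let $\mathcal C=\{w\in\cW:\|w\|_\infty\le1\}$. In a real
variable, the two coefficients are signed averages of the values at $\pm1$. In a
conjugate pair of variables, $\Psi$ has the form $a+by+c\bar y+dy\bar y$. Here $a$ is
the value at $0$, while $b$, $c$ and $a+d$ are Fourier coefficients on $|y|=1$. Hence
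$|b_S|\le2^r\sup_{\mathcal C}|\Psi|$. So $\can(\Psi,w)>\tau$ implies
$|\Psi(w)|\le4^r\tau^{-1}\sup_{\mathcal C}|\Psi|$. Apply \eqref{remez}, noting that
$\mu$ has density at most $e^r$ on the cell.
\end{proof}

Algorithm~\ref{alg} is unaffected by positive scaling of $q$. A standard complex
Gaussian $q$ may therefore be replaced by one that is uniform in the unit ball
$\mathbb B\subset\mathbb C^{2n}$.

\begin{lemma}\label{lem:rand}
Let $\scrH$ have simple eigenvalues, and let $q$ be uniform in $\mathbb B$.
\begin{enumerate}
\item[\rm(i)] Almost surely all $d_S(q)\ne0$. With probability at least
$1-e^{-n}/2$, all $|d_S(q)|\ge(\gamma/(n\kappa))^{Cn^2}$.
\item[\rm(ii)] Let the sets $\mathcal A_q\subset\cW^\times$ depend only on the orbit
of $q$, with $\mu(\mathcal A_q)\le\theta$. If
$\mathcal N=\{q\in\mathbb B:w(q)\in\mathcal A_q\}$ is Borel, then its probability is
at most $(324n\kappa)^n\theta$.
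\end{enumerate}
\end{lemma}
\begin{proof}
Let $j=|S|$, $\xi^\pm=\sum_i\xi_i^\pm$ and
$q(\alpha)=e^{\imath\alpha}\xi^++e^{-\imath\alpha}\widetilde{\xi^-}$. The function
$d_S$ is a homogeneous polynomial of degree $2j$ in $U$. The coefficient of
$e^{2\imath j\alpha}$ in $d_S(q(\alpha))$ is its value when all $U_i=I_2$. That value
is the square of the Vandermonde determinant of $(\lambda_i)_{i\in S}$. Since
$\|q(\alpha)\|\le2n\sqrt\kappa$, we get
$\sup_{\mathbb B}|d_S|\ge\gamma^{n^2}(2n\sqrt\kappa)^{-2n}$. Now (i) follows from
\eqref{remez} and a union bound over $S$.

Squaring on $\cW^\times$ has Jacobian $2^n$ and is at most $2^n$-to-one. By
\eqref{wq}, it follows that $\mu\{f:f\cdot q\in\mathcal N\}\le\theta$ for each $q$.
The set $\mathcal F=\{f:\|f-1\|_\infty\le1/(4n\kappa)\}$ has measure at least
$(4n\kappa)^{-n}$. Its elements act on $\mathbb C^{2n}=\mathbb R^{4n}$ by operators
within $1/2$ of the identity. By Fubini's theorem,
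\[
\mu(\mathcal F)\,(2/3)^{4n}\vol\mathcal N
\le\int_{\mathcal F}\vol(f^{-1}\cdot\mathcal N)\,d\mu(f)\le\theta\vol(2\mathbb B),
\]
which is (ii).
\end{proof}

\section{Convergence Theorem}\label{sec:conv}

\begin{definition}
Let $\tau\ge2$. Spectral data of size $r\le n$ are {\em $\tau$-regular} if
\begin{enumerate}
\item[(R1)] $|\lambda_i|\le\tau$ and $\|U_i\|\le\tau$, the numbers $\pm\lambda_i$ are
at least $1/\tau$ apart, and all $|d_S|\ge1/\tau$; and
\item[(R2)] every test polynomial has cancellation at most $\tau$.
\end{enumerate}
A quantity is {\em moderate} if it is at most $\tau^{n^C}$ for an absolute constant
$C$.
\end{definition}

Write $x_i=\log|w_i|$, let $x_{(1)}\ge\dots\ge x_{(r)}$ be these numbers in order, and
put $g_j=x_{(j)}-x_{(j+1)}$.

\begin{lemma}\label{lem:reg}
There is a moderate $M$ such that all $\tau$-regular data satisfy the following,
where {\rm(i)} and {\rm(iii)} refer to data that represent an unreduced $T$.
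\begin{enumerate}
\item[\rm(i)] $|2\log\beta_{r-j}+g_j|\le\log M$.
\item[\rm(ii)] If $r\ge3$, then
$\bigl|\log|p_m(z_i)|+(x_i-x_{(m+1)})_+\bigr|\le\log M$.
\item[\rm(iii)] The norms of $Z^{\pm1}$ and $Y^{\pm1}$ are at most $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R1), the nonzero coefficients of the test polynomials and their reciprocals are
moderate. By (R2), each test polynomial therefore has the modulus of its largest
monomial $w_S$, up to moderate factors. For $D_j$ and $H_m$ all sets of the given
size occur, and for $H_{m,i}$ exactly those that avoid $i$. Statements (i) and (ii)
now follow from $\beta_{r-j}^2=|D_{j+1}D_{j-1}/D_j^2|$ and $p_m(z_i)=H_{m,i}/H_m$.

Block column $j$ of $Z$ is $\Lambda^jU\Sigma^j-\sK_jN$, where
\[
(\sK_j^T\Omega_\phi\sK_j)N=\sK_j^T\Omega_\phi\Lambda^jU\Sigma^j .
\]
In Cramer's rule the denominator is $D_j^2$. By the Cauchy-Binet formula, each
numerator is at most a moderate multiple of $\max_{|S|=j}|\phi_S|^2$. So $\|N\|$ and
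$\|Z\|$ are moderate, and so is $\|Z^{-1}\|$, because $\det Z=d_{\mathcal I}$. In
$2\times2$ blocks, \eqref{Z} gives
\begin{equation}\label{dual}
\phi_i\,JZ_{ik}=h_k\bigl((Z^{-1})_{ki}\bigr)^TJ .
\end{equation}
Hence $\|Y_{ik}\|^2=\|(Y^{-1})_{ki}\|^2=\|Z_{ik}\|\,\|(Z^{-1})_{ki}\|$, which
completes (iii).
\end{proof}

By (ii), a step with $p_m$ applies the increasing function
$y\mapsto y+2(y-x_{(m+1)})_+$ to every $x_i$, up to an error $2\log M$. Marking the
new values with a prime, we obtain
\begin{equation}\label{gaps}
|g_j'-3g_j|\le4\log M\quad(j\le m),\qquad
|x_{(j)}'-x_{(j)}|\le2\log M\quad(j>m).
\end{equation}

\begin{theorem}\label{thm:conv}
Let $\scrH$ be a BS matrix of order $n\ge3$ with simple eigenvalues. For almost every
$q$, the reduction of $(\scrH,q)$ and all subsequent cycles, performed without
deflation, are free of breakdown. Moreover, there are $a_1,a_2\ge0$, not both zero,
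such that after $k$ cycles
\begin{equation}\label{rate}
\log\beta_{n-1}=-a_19^k+O(k),\quad \log\beta_{n-2}=-a_23^k+O(k),\quad
\log\|Q_k\|=O(k).
\end{equation}
Here $Q_k$ is the accumulated transformation, and the constants depend on $\scrH$
and $q$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rand} with $\theta=0$, it suffices to fix an orbit on which all
$d_S\ne0$, and to treat $\mu$-almost every initial weight $w$. The zero sets of the
test polynomials are null. By Theorem~\ref{thm:vol} and Lemma~\ref{lem:data}, almost
no $w$ leads to breakdown.

Let $\mathcal B$ be the set on which some test polynomial has cancellation greater
than $(2+\|x\|_\infty)^{n(n+1)}$. Summing Lemma~\ref{lem:can} over all cells shows
that $\mu(\mathcal B)<\infty$. Also $\mu\{\|x\|_\infty\le k^3\}\le(Ck^3)^n$. Let
$x^{(k)}$ belong to $G^kw$. By Theorem~\ref{thm:vol} and the Borel-Cantelli lemma,
for almost every $w$ and all large $k$,
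\begin{equation}\label{escape}
G^kw\notin\mathcal B,\qquad F_1G^kw\notin\mathcal B,\qquad \|x^{(k)}\|_\infty>k^3 .
\end{equation}

Along such a trajectory, Lemma~\ref{lem:reg} applies at every step with
$\log M=O(\log(2+\|x\|_\infty))$. By its part (ii), $\|x^{(k)}\|_\infty$ grows at
most exponentially. Thus $\log M=O(k)$, and \eqref{gaps} gives
\[
g_1^{(k+1)}=9g_1^{(k)}+O(k),\qquad g_2^{(k+1)}=3g_2^{(k)}+O(k),\qquad
x_{(j)}^{(k)}=O(k^2)\quad(j\ge3).
\]
It follows that $g_1^{(k)}=2a_19^k+O(k)$ and $g_2^{(k)}=2a_23^k+O(k)$ for some
$a_1,a_2\ge0$. If both were zero, we would have $\|x^{(k)}\|_\infty=O(k^2)$, contrary
to \eqref{escape}. Lemma~\ref{lem:reg}(i), (iii) and \eqref{QY} now give
\eqref{rate}.
\end{proof}

Neglecting $\beta_j$ amounts to adding to $\scrH$ a BS matrix of norm at most
$\beta_j\|Q\|^2$, where $Q$ is the accumulated transformation. By \eqref{rate}, this
backward error also tends to zero doubly exponentially for $j=n-1$ or $j=n-2$.

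\begin{corollary}\label{cor:stop}
Outside a null set of matrices \eqref{bsep}, Algorithm~\ref{alg} with $q=e_n$ stops
without breakdown for every $\eps>0$. The same holds if the deflation test is
$\beta_j\|Q\|^2\le\eps$. The output is then $Q^{-1}(\scrH+E)Q$, where $E$ is a BS
matrix with $\|E\|\le n\eps$.
\end{corollary}
\begin{proof}
Let $\mathcal T_r$ be the manifold of unreduced tridiagonal BS matrices of order $r$,
with any signature. The reduction map $(\scrH,q)\mapsto T$ is a submersion, even for
fixed $q$, because $T'\mapsto(QT'Q^{-1},q)$ is a local section through any point. It
maps $(T,e_r)$ to $T$. Almost every BS matrix has simple eigenvalues. So by
Theorem~\ref{thm:conv}, the iteration from almost every $T\in\mathcal T_r$, $r\ge3$,
has no breakdown and satisfies \eqref{rate}.

The cycle is a semialgebraic map on $\mathcal T_r$. By Lemmas~\ref{lem:step} and
\ref{lem:count}, it is finite-to-one on matrices with simple eigenvalues. It is
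therefore a local diffeomorphism off a null set, and preimages of null sets are null.
The same is true of passing to a block, which is a coordinate projection. Thus, for
almost every $T$, each of the countably many blocks of order at least three that can
be reached by cycles and deflations satisfies \eqref{rate}. Under either test, each
such block is split after finitely many cycles.

Finally, the reduction of $(\scrH,e_n)$ exists off the zero set of a nonzero
polynomial, and it too pulls null sets back to null sets. The bound on $E$ holds
because there are fewer than $n$ deflations.
\end{proof}

\begin{remark}
The HR algorithm on a real tridiagonal matrix with simple eigenvalues $z_i$ has the
same weight dynamics. There $w_i$ is the residue of $e_n^T(zI-T)^{-1}e_n$ at $z_i$,
and $D_j$ is replaced by the Hankel determinant $\sum_{|S|=j}\delta_Sw_S$. Suppose the
usual Rayleigh and Francis shifts alternate. The proof above then gives, for almost
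every $w$, the absence of breakdown and the first two estimates in \eqref{rate}.
\end{remark}

\section{The Total Number of Steps}\label{sec:count}

\subsection{Deflation and spectral data}

A deflation moves the eigenvalues slightly, whereas Theorem~\ref{thm:vol} needs fixed
nodes. We therefore compare it with an exact operation on spectral data.

Let $S\subset\mathcal I$ with $j=|S|$ and $d_S\ne0$. Let
$U^S=\Lambda^jU\Sigma^j-\sK_jN$, with $N$ chosen so that the block rows $S$ vanish.
Define
\[
\cD|_S=(\lambda_i,U_i,\phi_i)_{i\in S},\qquad
\cD/S=(\lambda_i,U^S_i,\phi_i)_{i\notin S}.
\]
The matrix $[\sK_j,U^S,\Lambda U^S\Sigma,\dots]$ is $\sK_r$ times a unit block upper
triangular matrix, and its block rows $S$ vanish to the right of $\sK_j$. Hence, for
disjoint $S$ and $S'$ with $d_{S\cup S'}\ne0$,
\begin{equation}\label{quot}
d_{S'}(\cD/S)=d_{S\cup S'}/d_S,\qquad (\cD/S)/S'=\cD/(S\cup S').
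\end{equation}

Two sets of data on the same index set are {\em $\eta$-close} if
$|\lambda_i'-\lambda_i|$, $\|U_i'-U_i\|$ and $|\log(\phi_i'/\phi_i)|$ are all at most
$\eta$. The $\phi_i$ are compared in the relative sense because their sizes differ
enormously. A step on arbitrary data means the update in Lemma~\ref{lem:data}(iii).

\begin{lemma}\label{lem:close}
There is a moderate $M$ with the following property. Let $\cD$ be $\tau$-regular, with
nodes closed under conjugation, and let $\cD'$ be $\eta$-close to it, where
$\eta\le1/M$.
\begin{enumerate}
\item[\rm(i)] The data $\cD'$ are $2\tau$-regular. If $r\ge3$ and each of $\cD,\cD'$
takes a step with its own shift $p_m$, the results are $M\eta$-close.
\item[\rm(ii)] Suppose that $\cD'$ represents $T$ and $\beta_{r-j}^2\le\eta$. Then
there is a set $S$ of size $j$, with nodes closed under conjugation, such that the
lower and upper blocks left by neglecting $\beta_{r-j}$ are represented by data
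$M\eta$-close to $\cD|_S$ and $\cD/S$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $O_*(\eta)$ for a quantity bounded by a moderate multiple of $\eta$. We take
$M$ large compared with the finitely many such multiples that occur.

By (R1), each nonzero term of a test polynomial changes by a factor $1+O_*(\eta)$. By
(R2), so does its value. This proves (i).

For (ii), let $Z$ and $h$ belong to $\cD'$. Replace $c_j$ by zero in $\widehat T$, but
keep the block $\widehat T_{j,j-1}=\Sigma$. The result is
\[
\widehat T^0=\begin{bmatrix}\widehat T_a&0\\ *&\widehat T_b\end{bmatrix},
\]
where $\widehat T_a$ and $\widehat T_b$ are the monic forms of the lower and upper
blocks of $T$. By Lemma~\ref{lem:reg}(iii),
$Z\widehat T^0Z^{-1}=\Lambda'+O_*(\eta)$. The diagonal entries of $\Lambda'$ are at
least $1/(2\tau)$ apart. Hence there are $Z^0=Z+O_*(\eta)$ and a diagonal
$\Lambda^0=\Lambda'+O_*(\eta)$ with $\Lambda^0Z^0=Z^0\widehat T^0$. Also
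$(Z^0)^{-1}=Z^{-1}+O_*(\eta)$.

The spectra of $\widehat T_a$ and $\widehat T_b$ are closed under negation and
conjugation. By the separation of the eigenvalues, $\Lambda^0=\diag(\lambda_i^0\Sigma)$,
and the set $S$ of pairs belonging to $\widehat T_a$ has its nodes $z_i$ closed under
conjugation. List $S$ first. The rows of $Z^0$ are left eigenvectors of
$\widehat T^0$, so
\[
Z^0=\begin{bmatrix}Z_a&0\\ *&Z_b\end{bmatrix},\qquad
\Lambda^0_aZ_a=Z_a\widehat T_a,\qquad \Lambda^0_bZ_b=Z_b\widehat T_b .
\]
Split $\Omega_h=\diag(\Omega^a,\Omega^b)$ accordingly. By \eqref{monic} and
\eqref{Z}, $\Omega^a\widehat T_a$ is symmetric. So the skew matrix
$Z_a^{-T}\Omega^aZ_a^{-1}$ anticommutes with $\Lambda_a^0$, and it has the form
$\diag(\phi_i^0J)$. The same holds for $b$. The numbers $\lambda_i^0$ and $\phi_i^0$,
with the first block columns of $Z_a$ and $Z_b$, therefore represent the two blocks.
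It remains to compare these data with $\cD|_S$ and $\cD/S$.

Fix $i$. Since $\sum_kZ_{ik}(Z^{-1})_{ki}=I_2$, there is a $k$ with
$\|Z_{ik}\|\,\|(Z^{-1})_{ki}\|\ge1/r$. Both norms then have moderate reciprocals. The
corresponding blocks of $Z^0$ and $(Z^0)^{-1}$ agree with these blocks to relative
accuracy $O_*(\eta)$, and in particular are nonzero. As $Z^0$ and its inverse are
block lower triangular, $i$ and $k$ belong to the same diagonal block. So
\eqref{dual} holds both for $(\phi_i',Z)$ and for $(\phi_i^0,Z^0)$, with the same
$h_k$. This gives $\phi_i^0/\phi_i'=1+O_*(\eta)$.

The first block column of $Z_a$ is $(U_i)_{i\in S}+O_*(\eta)$. Block column $j$ of
$Z$ has the form $(U')^S+\sK_j'N$. Its block rows $S$ are $O_*(\eta)$, because they
vanish in $Z^0$. Since $|d_S'|\ge1/(2\tau)$, we get $N=O_*(\eta)$. Cramer's rule also
gives $(U')^S=U^S+O_*(\eta)$. Thus the first block column of $Z_b$ is
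$(U_i^S)_{i\notin S}+O_*(\eta)$.
\end{proof}

\subsection{Complexity theorem}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\scrH$ be a BS
matrix of order $n\ge3$ with $\|\scrH\|\le1$. Suppose that its eigenvalues are simple,
are at least $\gamma\in(0,1]$ apart, and have condition numbers at most $\kappa$. Let
$q$ be a standard complex Gaussian vector, and let
\begin{equation}\label{tol}
L:=\log(1/\eps)\ge\bigl(n\log(e\kappa/\gamma)\bigr)^{C_0}.
\end{equation}
In exact arithmetic, with probability at least $1-e^{-n}$, the following hold.
\begin{enumerate}
\item[\rm(i)] Algorithm~\ref{alg} has no breakdown and stops after $t_*$ cycles, where
\[
C_0^{-1}\,n\log L\le t_*\le C_0\,n\log(n\kappa L).
\]
\item[\rm(ii)] Its output is $Q^{-1}(\scrH+E)Q$, where $Q$ is $\Gamma$-unitary and $E$
is a BS matrix with $\|E\|\le\sqrt\eps$.
\end{enumerate}
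\end{theorem}
\begin{proof}
Take $q$ uniform in $\mathbb B$. Put
\[
\ell=\log(n\kappa L),\qquad t=\lceil C_1n\ell\rceil,\qquad
\tau=(e^\ell/\gamma)^{C_2n^2},
\]
where the absolute constants $C_1$, $C_2$, $C_0$ are chosen large in this order. Fix a
moderate $M\ge\tau^3$ that serves in Lemma~\ref{lem:close}, and in
Lemma~\ref{lem:reg} for $2\tau$-regular data. Then
\begin{equation}\label{small}
(2t+4n)\log M\le n^{C}\bigl(\log(e\kappa/\gamma)+\log L\bigr)^2\le\sqrt L ,
\end{equation}
where the last inequality follows from \eqref{tol} for large $C_0$.

{\em Step 1: model runs.}
Let $\cD$ be the initial data, with $\lambda$ and $U$ now fixed and $\phi$ allowed to
vary. A model state consists of an ordered partition of the indices and the vector
$w=(\phi_i\det U_i)_i\in\cW^\times$. A part $\mathcal I$, preceded by parts with union
$S$, carries the data $(\cD/S)|_{\mathcal I}$. Earlier parts correspond to lower
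blocks. A {\em history} is a finite sequence of operations of two kinds:
\begin{enumerate}
\item[(a)] split a part into two consecutive parts, each with nodes closed under
conjugation, and leave $w$ unchanged;
\item[(b)] apply a cycle to the data of the first part of size at least three.
\end{enumerate}
By \eqref{quot}, operation (a) is the splitting that appears in
Lemma~\ref{lem:close}(ii). A history is determined by an ordering of the indices, the
sequence of split positions, and the numbers of cycles between splits. So at most
$(n^2(t+1))^n$ histories have at most $t$ cycles.

The weights of the part $\mathcal I$ are $b_iw_i$, where $b_i=\det U_i^S/\det U_i$.
Since the nodes of $S$ are closed under conjugation, the uniqueness of $U^S$ gives
$XU^S=[u,\tilde u]$ for some vector $u$. Hence $\det U_i^S=w_i(u)$, and
$(b_i)_{i\in\mathcal I}$ lies in the group $\cW^\times$ of that part. Operation (b) is
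thus conjugate to $G$ by a translation of this group, and it fixes the other
coordinates. By Theorem~\ref{thm:vol} and Fubini's theorem, the map $G_\chi$ of a
history $\chi$ with $k$ cycles satisfies
\begin{equation}\label{hist}
\mu(G_\chi^{-1}\mathcal A)\le(7/9)^k\mu(\mathcal A).
\end{equation}
So does the map $G_\chi'$ that also performs the first step of one more cycle, when
there is a part to apply it to. Replacing $q$ by $f\cdot q$ multiplies both $U_i$ and
$U_i^S$ by $f_i$. These maps and the test polynomials of all parts, as functions of
$w$, therefore depend only on the orbit of $q$.

{\em Step 2: exceptional starting vectors.}
Let $\mathcal R=\{w:\|x\|_\infty\le L^2\}$. Call $w$ {\em exceptional} if, for some
history $\chi$ with at most $t$ cycles, one of the following occurs:
\begin{enumerate}
\item[(E1)] a step in $G_\chi$ or $G_\chi'$ is undefined at $w$;
\item[(E2)] $G_\chi w$ or $G_\chi'w$ lies in $\mathcal R$, and a test polynomial of
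some part has cancellation greater than $\tau$ there;
\item[(E3)] $\chi$ has exactly $t$ cycles and $G_\chi w\in\mathcal R$.
\end{enumerate}
The parts of one partition have at most $4n$ nonconstant test polynomials in all. By
\eqref{hist} and Lemma~\ref{lem:can}, the exceptional set has measure at most
\[
\theta=\bigl(Cn^2(t+1)L^2\bigr)^n\bigl[\tau^{-1/n}+(7/9)^t\bigr].
\]
For large $C_1$ and $C_2$ we have $(324n\kappa)^n\theta\le e^{-n}/2$. By
Lemma~\ref{lem:rand}, with probability at least $1-e^{-n}$ the vector $w(q)$ is not
exceptional and all $|d_S|\ge(\gamma/(n\kappa))^{Cn^2}$. Assume both from now on.

All minors of $\sK_n$ are at most $(n\kappa)^{Cn}$ in modulus. By Cramer's rule and
\eqref{quot}, every possible part therefore satisfies (R1) when $C_2$ is large. As
(E2) fails, all parts are $\tau$-regular whenever a model run of at most $t$ cycles
from $w(q)$ is in $\mathcal R$.

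{\em Step 3: the actual run follows a model run.}
Count each \GQR\ step and each single deflation as one operation. Up to the end of
cycle $t$ there are at most $2t+n$ operations. We claim that the first $\nu$ of them
cause no breakdown, and that there is a matching model run such that
\begin{itemize}
\item every computed block is represented by data $\eps^2M^\nu$-close to the data of
the corresponding part; and
\item the model weights satisfy $\|x\|_\infty\le41(\nu+1)L$.
\end{itemize}
By \eqref{small}, these bounds are at most $1/M$ and $L^2$, respectively. They thus
imply that the model parts are $\tau$-regular and the computed data are
$2\tau$-regular. For $\nu=0$ they hold by (R1), and the initial reduction exists
because regular data have all $D_j\ne0$.

At a deflation, Lemma~\ref{lem:close}(ii) supplies the next split of the history and
the new closeness bound. The model weights do not change.

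At the start of a cycle, all $\beta_j$ in the active block exceed $\eps$. By
Lemma~\ref{lem:reg}(i) and closeness, the gaps $g_j$ of the model part are at most
$3L$. By Lemma~\ref{lem:reg}(ii), the first model step changes each $x_i$ by at most
$7L$. The model therefore stays in $\mathcal R$ and remains regular. By
Lemma~\ref{lem:close}(i), the updated data of the computed block are close to it, and
so are regular too. Hence the actual step exists, by Lemma~\ref{lem:data}(iii). In the
model part we now have $x_{(1)}-x_{(3)}\le20L$, so the second step changes each $x_i$
by at most $41L$. The same argument applies to it, and the claim is proved.

If the algorithm completed $t$ cycles, (E3) would occur. Hence $t_*<t$, which is the
upper bound in (i).

{\em Step 4: backward error.}
The algorithm works on one block until that block is split. At any moment, the
accumulated transformation is thus the product of the initial one and fewer than $n$
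factors of the form $Y^{-1}\Theta Y'$, each acting on one block. By \eqref{QY},
$\|X\|\le M$ and Lemma~\ref{lem:reg}(iii), its norm is at most $M^{2n}$. Summing over
the deflations and using \eqref{small}, we get
$\|E\|\le n\eps M^{4n}\le\sqrt\eps$.

{\em Step 5: lower bound.}
Put $y_j=-2\log\beta_j$. Initially $y_j\le2\log M$. By Lemma~\ref{lem:reg}(i) and
\eqref{gaps}, a step with $p_m$ triples $m$ of these numbers and preserves the others,
up to errors of at most $8\log M$. If $y_j$ is tripled $\nu_j$ times before it is
deflated, then \eqref{small} gives
\[
2L\le3^{\nu_j}\cdot8(2t+1)\log M\le8\cdot3^{\nu_j}\sqrt L .
\]
So $3^{\nu_j}\ge\sqrt L/4\ge L^{1/4}$. At least $\lceil n/2\rceil-1\ge n/4$ positions
are deflated, and each cycle accounts for three triplings. Therefore
$t_*\ge n\log L/(48\log3)$.
\end{proof}

\begin{remark}
For a prescribed backward error $\delta\in(0,1)$, take $L$ to be the larger of
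$2\log(1/\delta)$ and the right-hand side of \eqref{tol}. Under the assumptions of
Theorem~\ref{thm:main}, and with the same probability, all eigenvalues are obtained
from $n$ products with $\scrH$ and
\[
O\Bigl(n^2\log\Bigl(n\kappa\log\frac e{\gamma\delta}\Bigr)\Bigr)
\]
further operations, square roots included. This count does not include forming $Q$.
Bounds for $\kappa$ and $\gamma$ are needed only to choose the tolerance. A
pessimistic choice costs little, since $\eps$ enters through $\log\log(1/\eps)$.
\end{remark}

\section{Conclusions}\label{sec:end}

With alternating Rayleigh and Francis shifts, the \GQR\ iteration decouples every
Bethe-Salpeter matrix with simple spectrum, from almost every starting vector. No
definiteness, separation of moduli or boundedness of the transformations is assumed.
For a Gaussian start and a tolerance satisfying \eqref{tol}, the complete algorithm
takes, with high probability, a logarithmic number of steps per eigenvalue on average.
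Both results come from the contraction factor $7/9$, which is independent of the order
and of the spectrum.

Three questions remain open. First, the analysis is in exact arithmetic, and our
bounds on $\|Q\|$ are too weak to give stability in a fixed working precision. Second,
the tolerance in \eqref{tol} is far smaller than those used in practice. For larger
tolerances we have proved termination for almost every matrix, but no bound on the
number of steps. Third, Lemma~\ref{lem:count} needs both kinds of shift, and we do not
know whether the Francis shift alone converges almost everywhere in this setting.

\end{document}
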